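# The rate of convergence in the uniform CLT for countable Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Wasserstein distance between the empirical process of a stationary countable Markov chain and its Gaussian limit, over all functions dominated by an envelope $F\ge1$. Whenever the uniform CLT holds, this distance is at least of order $\rho(n)$, a smoothed tail of the hitting time series of Levental and Tsai. Under a regularity condition on $\rho$ that covers power laws, the order is exactly $\rho(n)$ for reversible chains and at most $\rho(n/\log n)$ for all chains. An example attains the second order, so the logarithm cannot be improved.

## 1 Introduction

Let $\{X_j\}_{j\ge0}$ be a stationary irreducible Markov chain on $S=\{1,2,3,\dots\}$ with invariant probability $\pi$, and let $m_{i,k}=E_i\min\{j\ge1:X_j=k\}$. Fix a function $F\ge1$ on $S$, and put
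$$\mathcal F=\{f:|f|\le F\},\qquad S_n(f)=\sum_{j<n}\big(f(X_j)-\pi(f)\big).$$
The uniform CLT is the statement that $n^{-1/2}S_n$ converges in law in $l^\infty(\mathcal F)$ to a Gaussian process $G$.

For independent observations and $F\equiv1$, the Borisov–Durst theorem [10] gives the criterion $\sum_k\pi(k)^{1/2}<\infty$. Levental [14] extended it to Markov chains, and Tsai [16] to unbounded envelopes. For $F\ge1$, Tsai's necessary and sufficient condition is
$$\sum_{k=1}^\infty F(k)\pi(k)m_{1,k}^{1/2}<\infty, \tag{1}$$
since the moment conditions of [16] then follow from (1). The hypothesis therefore cannot be weakened, and we ask how far the conclusion can be strengthened. Let
$$\Delta_n=\inf E\sup_{f\in\mathcal F}\big|n^{-1/2}S_n(f)-G(f)\big|,$$
where the infimum is over all couplings, and let
$$\rho(x)=\sum_{k=1}^\infty F(k)\pi(k)m_{1,k}^{1/2}\min\{1,(m_{1,k}/x)^{1/2}\}. \tag{2}$$

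We will prove that $\Delta_n\ge c\rho(n)$ for large $n$ whenever (1) holds. Suppose also that, for some $a<1/2$ and $C<\infty$,
$$\rho(y)\le C(x/y)^a\rho(x)\qquad(1\le y\le x). \tag{3}$$
Then $\Delta_n\asymp\rho(n)$ if the chain is reversible, and $\Delta_n\le C\rho(n/\log n)$ in general. Without (3), our bounds determine $\Delta_n$ only up to a power of $\log n$.

In the last section we construct, for $F\equiv1$ and every $s>2$, a chain with $\pi(k)\asymp k^{-s}$, $m_{1,k}\asymp k^s$ and
$$\Delta_n\asymp\Big(\frac{\log n}{n}\Big)^{1/2-1/s}.$$
Independent sampling from the same $\pi$ has hitting times of the same order and converges at the faster rate $n^{-(1/2-1/s)}$. Thus the orders of $\pi(k)$ and $m_{1,k}$, which decide the uniform CLT, do not decide its rate.

For a single function of a countable chain, Bolthausen [5] obtained the Berry–Esseen rate $n^{-1/2}$ under third moment conditions. Zhang and Xie [18] obtained this rate in Wasserstein distance, in fixed dimension, under geometric ergodicity and a moment condition. Bigot [4] treats dependent Banach space valued variables with smooth test functions. For independent bounded vectors in Euclidean space, Zhai [17] and Eldan, Mikulincer and Zhai [12] found the worst-case dependence on the dimension up to a logarithm. None of these gives the order of $\Delta_n$. For reversible chains in continuous time, stopped at an inverse local time, the Ray–Knight theorem of [11] gives a Gaussian approximation with a quadratic error term. It suggests our reversible bound, although we do not use it.

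Our upper bounds use several known ideas. These are successive replacement by Gaussian vectors [17], embedding in a Brownian martingale [12], completing the quadratic variation of a martingale [6, 8], and the log-determinant argument from stochastic regression [13]. To obtain the exact logarithm we stop the martingale one direction at a time, and we approximate the Green function in low rank by killing the chain at random states.

## 2 Main Results

We assume (1) throughout. The positive constants $c,C$ may depend on the chain and on $F$. We write $\operatorname{Log}x=\max\{1,\log x\}$, and $\preceq$ denotes the positive semidefinite order. We also use the following notation.

(i) $N_1<N_2<\cdots$ are the times $j\ge0$ with $X_j=1$. We put $\mu=1/\pi(1)$, $l(n)=\#\{i:N_i<n\}$ and $\sigma(n)=N_{l(n)+1}$.

(ii) $V_i(k)$ is the number of visits to $k$ in the excursion $N_i\le j<N_{i+1}$, and $Y_i(k)=V_i(k)/\pi(k)-\mu$. The vectors $Y_i$ are i.i.d. and centered, with $Y_i(1)=0$. We omit the index for a generic excursion.

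(iii) $M_n=\sum_{i\le l(n)}Y_i$, and $W_t$ is a centered Gaussian vector with covariance $(t/\mu)\operatorname{Cov}Y$. Gaussian summands are independent of the other summands unless a coupling is specified.

(iv) $H_k=\min\{j\ge0:X_j=k\}$. For $k\ne1$,
$$\kappa_k=m_{1,k}+m_{k,1},\qquad u(x,k)=\pi(k)^{-1}E_x\#\{j<H_1:X_j=k\}.$$

(v) $\|x\|=\sum_kF(k)\pi(k)|x(k)|$, and $d_1(Z,Z')$ is the infimum of $E\|Z-Z'\|$ over couplings.

(vi) $\rho^*(x)$ is the series (2) with its $k$-th term multiplied by $\operatorname{Log}^3(x/m_{1,k})$.

**Theorem 2.1.** *Suppose that $F\ge1$ and (1) holds. Then for all large $n$,*
$$c\rho(n)\le\Delta_n\le C\rho^*(n/\log n).$$
*If the chain is reversible, then also $\Delta_n\le C\rho^*(n)$. If (3) holds, then $\rho^*$ may be replaced by $\rho$ in both upper bounds.*

**Remark.** Condition (3) holds when $\rho$ is regularly varying with index in $(-1/2,0]$. For example, if $F\equiv1$, $\pi(k)\asymp k^{-s}$ and $m_{1,k}\asymp k^t$, then (1), (4) and (5) force $s\le t<2s-2$, and $\rho(x)\asymp x^{1/2-(s-1)/t}$ satisfies (3).

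For every chain, $n^{1/2}\rho(n)$ increases to $\sum_kF(k)\pi(k)m_{1,k}$, which is infinite by (4) and (5). For $F\equiv1$ this is the divergence of Kemeny's constant [1]. So the rate $n^{-1/2}$ is never attained.

**Proof of Theorem 2.1.** The chain started at $i$ reaches $k\ne i$ before returning to $i$ with probability $1/(\pi(i)(m_{i,k}+m_{k,i}))$; see [9]. Hence, for $k\ne1$, we have $P(V(k)>0)=\mu/\kappa_k$, and given this event $V(k)$ is geometric with mean $\pi(k)\kappa_k$. It follows that
$$\pi(k)\kappa_k\ge1,\qquad u(x,k)\le u(k,k)=\kappa_k. \tag{4}$$
The mean number of excursions begun before $k$ is reached from $1$ is $\kappa_k/\mu$, so
$$m_{1,k}\le\kappa_k\le\mu m_{1,k}. \tag{5}$$
The moments of the geometric law give, for integers $p\ge1$,
$$\mu\kappa_k^{p-1}\le E\big(V(k)/\pi(k)\big)^p\le p!\,\mu\kappa_k^{p-1}. \tag{6}$$

By (1), (5), (6) and Minkowski's inequality, $E(\sum_kF(k)V(k))^2<\infty$. In particular $\pi(F)<\infty$ and $E(N_2-N_1)^2<\infty$. Lorden's inequality [15] then gives $E_1l(t)\le t/\mu+C$. Since $El(n)^2\le(2/\mu)\sum_{t\le n}E_1l(t)$, we obtain
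$$El(n)=n/\mu,\qquad \operatorname{Var}l(n)\le Cn. \tag{7}$$

We first reduce the problem to $M_n$. Put $\ell_n(k)=\pi(k)^{-1}\#\{j<n:X_j=k\}$, $Ux=x-\pi(x)\mathbf 1$ and $U'x=x-x(1)\mathbf 1$. Both maps are bounded for $\|\cdot\|$, and $UU'=U$, $U'U=U'$. We have $S_n(f)=\pi(f\,U\ell_n)$, and the covariance formula of [16, Theorem 2.2] identifies $G(f)$ with $\pi(f\,UW_1)$. Thus
$$n^{1/2}\Delta_n=d_1(U\ell_n,UW_n)\asymp d_1(U'\ell_n,W_n).$$
The vectors $U'\ell_n$ and $M_n$ differ only by the visits during $[0,N_1)$ and $[n,\sigma(n))$. By stationarity,
$$E\|U'\ell_n-M_n\|\le2E\sum_{j<N_1}F(X_j)\le\frac2\mu E\Big(\sum_kF(k)V(k)\Big)^2.$$
Therefore
$$c\,d_1(M_n,W_n)-C\le n^{1/2}\Delta_n\le C\,d_1(M_n,W_n)+C. \tag{8}$$

The lower bound can be proved one state at a time.

**Lemma 2.2.** *There is a constant $\kappa_*$ such that, if $\kappa_k\ge\kappa_*$, then every coupling satisfies*
$$E|M_n(k)-W_n(k)|\ge c\min\{\kappa_k,(n\kappa_k)^{1/2}\}.$$

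**Proof.** We drop $k$ from the notation. For large $\kappa$, (6) gives
$$\mu\kappa/2\le EY^2\le2\mu\kappa,\qquad EY^3\ge\mu\kappa^2/2,\qquad EY^4\le C\kappa^3.$$
Suppose first that $\kappa>64n$. Since $M_n\ge-\mu l(n)$ and $EM_n=0$, we have $E|M_n|\le2n\le(n\kappa)^{1/2}/4$. But $E|W_n|\ge(n\kappa)^{1/2}/2$, which settles this case.

Now let $\kappa\le64n$. Put $\theta=\varepsilon(n\kappa)^{-1/2}$ and $\lambda=\log Ee^{i\theta Y}$. Taylor's formula gives
$$\lambda=-\tfrac12\theta^2EY^2-\tfrac i6\theta^3EY^3+O(\theta^4\kappa^3).$$
As $\theta\kappa\le8\varepsilon$, we can fix $\varepsilon$ so small that $n|\lambda|\le1/4$ and $|\operatorname{Im}\lambda|\ge c\theta^3\kappa^2$. Then $|\operatorname{Im}e^{n\lambda/\mu}|\ge c(\kappa/n)^{1/2}$.

The count $l(n)\le n$ is a stopping time for the excursions, so $E\exp(i\theta M_n-l(n)\lambda)=1$. Hence, by (7),
$$|Ee^{i\theta M_n}-e^{n\lambda/\mu}|\le E|1-e^{(n/\mu-l(n))\lambda}|\le Cn^{-1/2}.$$
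If $\kappa_*$ is large, it follows that $|E\sin\theta M_n|\ge c(\kappa/n)^{1/2}$. Since $E\sin\theta W_n=0$ and $x\mapsto\sin\theta x$ is $\theta$-Lipschitz, we get $E|M_n-W_n|\ge c\kappa$. ∎

By (4), only finitely many states have $\kappa_k<\kappa_*$. Summing over the others gives $d_1(M_n,W_n)\ge cn^{1/2}\rho(n)-C$. Since $n^{1/2}\rho(n)\to\infty$, the lower bound of the theorem follows from (8).

For the upper bounds we need two lemmas in Euclidean space. Let $d_2$ be the quadratic Wasserstein distance, let $Z_Q$ have law $N(0,Q)$, and put $\beta(Q,Q')=d_2(Z_Q,Z_{Q'})$. For symmetric $\delta$, define the Hilbert norm $[\delta]_\Gamma$ by
$$[\delta]_\Gamma^2=\int_0^\infty\operatorname{tr}\big\{((I+z\Gamma)^{-1}\delta)^2\big\}\,dz.$$
Part (a) below is a standard comparison for the Bures metric $\beta$.

**Lemma 2.3.** *Let $\Gamma$ be positive definite and $Q\succeq0$.*

*(a) $\beta(Q,\Gamma)\le[Q-\Gamma]_\Gamma$.*

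*(b) If $Q\preceq2\Gamma$, then $\beta(3\Gamma-Q,2\Gamma)\le2\beta(Q,\Gamma)$.*

**Proof.** Suppose that $R_t=R_0+t(K\Gamma^{1/2}+\Gamma^{1/2}K^T)\succeq g(t)\Gamma$, with $g>0$ on $[0,1)$. The flow $\dot Z=K\Gamma^{1/2}R_t^{-1}Z$ carries $N(0,R_0)$ to $N(0,R_t)$, and $E|\dot Z|^2\le\|K\|_{HS}^2/g(t)$. Thus
$$\beta(R_0,R_1)\le\|K\|_{HS}\int_0^1g(t)^{-1/2}dt. \tag{9}$$

For (a), let $\delta=Q-\Gamma$ and diagonalize $\Gamma$, with eigenvalues $\lambda_i$. Apply (9) with $R_0=\Gamma$, $g(t)=1-t$ and $K_{ij}=\delta_{ij}\lambda_j^{1/2}/(\lambda_i+\lambda_j)$. This gives
$$\beta(Q,\Gamma)^2\le\sum_{i,j}\frac{2\delta_{ij}^2}{\lambda_i+\lambda_j}\le\sum_{i,j}\int_0^\infty\frac{\delta_{ij}^2\,dz}{(1+z\lambda_i)(1+z\lambda_j)}=[\delta]_\Gamma^2.$$

For (b), recall that the optimal map from $N(0,\Gamma)$ to $N(0,Q)$ is linear [3]. So there is a matrix $T$ with $Q=\Gamma^{1/2}TT^T\Gamma^{1/2}$ and $\|\Gamma^{1/2}(I-T)\|_{HS}=\beta(Q,\Gamma)$. Its operator norm is at most $\sqrt2$. Apply (9) with $R_0=2\Gamma$, $g=1$ and $K=\frac12\Gamma^{1/2}(I-T)(I+T)^T$. ∎

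**Lemma 2.4.** *Let $B$ be a real Brownian motion and $v$ a predictable vector process with $E\int_0^\infty|v_t|^2dt<\infty$. Put $M=\int v\,dB$ and $Q=\int vv^Tdt$. For every nonrandom positive definite $\Gamma$,*
$$d_2(M+Z_{2\Gamma},Z_{3\Gamma})\le7\big(E\beta(Q,\Gamma)^2\big)^{1/2}.$$

**Proof.** Define $v'_t=v_t-\Pi_tv_t$ and $Q'_t=\int_0^tv'v'^T$, where $\Pi_t$ is the orthogonal projection onto the kernel of $2\Gamma-Q'_t$. The construction proceeds in finitely many stages. In each stage the projection is held fixed, so the old kernel remains in the kernel, and the stage ends when the kernel grows. Thus $Q'=Q'_\infty\preceq2\Gamma$.

Choose an orthonormal basis $\{e_i\}$ of the final kernel adapted to this increasing sequence of subspaces. Then $\langle e_i,v'_t\rangle$ equals $\langle e_i,v_t\rangle$ until $e_i$ enters the kernel, and vanishes afterwards. Hence, on every path,
$$\int|v-v'|^2dt=\sum_i\langle e_i,(Q-Q')e_i\rangle=\operatorname{tr}\Pi_\infty(Q-2\Gamma)\le2\beta(Q,\Gamma)^2. \tag{10}$$
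The last step follows by applying $|\Pi_\infty x|^2\le2|\Pi_\infty y|^2+2|x-y|^2$ to an optimal Gaussian coupling. Integrating $v$ and $v'$ against an independent Brownian motion shows that $\beta(Q,Q')^2\le\int|v-v'|^2dt$. So $\beta(Q',\Gamma)\le(1+\sqrt2)\beta(Q,\Gamma)$.

Let $M'_t=\int_0^tv'\,dB$. The process $\exp(i\langle\theta,M'_t\rangle+\frac12\langle\theta,Q'_t\theta\rangle)$ is a bounded martingale. Therefore, if $Z'$ has conditional law $N(0,3\Gamma-Q')$ given the path, then $M'_\infty+Z'$ has law $N(0,3\Gamma)$. Given the path, couple $Z'$ optimally with $Z_{2\Gamma}$. By (10) and Lemma 2.3(b), the lemma holds with constant $\sqrt2+2(1+\sqrt2)<7$. ∎

We now embed the chain. Fix $R>0$ and put
$$A_i=\{k\ne1:\kappa_k\le2^{-i}R\},\qquad A=A_0.$$
By (4), $|A|\le R$. Assume that $A$ is nonempty. Let $L=1$ if the chain is reversible, and let $L\ge\log(e|A|)$ otherwise. Given weights $w_k>0$, define vectors in $\mathbb R^A$ by
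$$u_x=(w_k^{1/2}u(x,k))_{k\in A},\qquad\bar u_x=E_xu_{X_1}.$$
The $k$-th coordinate of $u_x-\bar u_x$ is
$$w_k^{1/2}\big(1_{\{x=k\}}/\pi(k)-\mu1_{\{x=1\}}\big). \tag{11}$$

Realize $X_{j+1}$ as a function of $X_j$ and $B_{j+1}-B_j$. Itô's representation gives
$$u_{X_{j+1}}-\bar u_{X_j}=\int_j^{j+1}v_t\,dB_t,$$
where $v_t$ is a fixed function of $(X_j,t-j,B_t-B_j)$. Since $u_1=0$, (11) shows that the integral of $v\,dB$ over the $i$-th excursion is $(w_k^{1/2}Y_i(k))_{k\in A}$. Let $\Theta_i$ be the integral of $vv^Tdt$ over that excursion, and let $\Gamma=E\Theta$. Almost everywhere $v$ lies in the range of $\Gamma$, and we apply Lemmas 2.3 and 2.4 on that range.

A subscript $D\subseteq A$ denotes restriction to the coordinates in $D$. The constants in the next two lemmas do not depend on $R$ or on the weights.

**Lemma 2.5.** *Let $D$ be one of the sets $A_i$, and let $\nu$ be a finite measure carried by finitely many vectors of the form $\xi=(u_y-\bar u_x)_D$. Put $K=\int\xi\xi^Td\nu$ and $q_z(\xi)=\langle\xi,(I+zK)^{-1}\xi\rangle$. Then*
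$$\int_0^\infty\!\!\int q_z(\xi)^2\,d\nu\,dz\le CL\sum_{k\in D}w_k\kappa_k^2\operatorname{Log}^2(R/\kappa_k). \tag{12}$$

**Proof.** Consider first a general chain, and let $d=|D|\ge1$. Both sides are homogeneous of degree one in the weights, so we may assume that $\sum_{k\in D}4w_k\kappa_k^2=1$. Draw $k_0,\dots,k_r$ independently from this distribution, and let $\mathcal V$ be the span of $(u_{k_1})_D,\dots,(u_{k_r})_D$.

Split $u(x,k)$ at the first visit to $\{k_1,\dots,k_r\}$. By the strong Markov property, the visits from that time on contribute a vector of $\mathcal V$. By (4), the earlier visits contribute at most $\kappa_kP_x(H_k<\min_{j\ge1}H_{k_j})$ to $u(x,k)$. Hence, by exchangeability,
$$E\operatorname{dist}((u_x)_D,\mathcal V)^2\le\tfrac14P_x\Big(H_{k_0}<\min_{j\ge1}H_{k_j}\Big)\le\frac1{4(r+1)}.$$
By convexity, $E\operatorname{dist}(\xi,\mathcal V)^2\le1/(r+1)$ for each of our vectors $\xi$. Taking $r=0$ gives $|\xi|\le1$.

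Let $\nu'$ be any measure of mass $h$ on these vectors, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\int\xi\xi^Td\nu'$. The preceding bound gives $\sum_{j>r}\lambda_j\le h/(r+1)$. Taking $r=\lfloor j/2\rfloor$ yields $\lambda_j\le4h/j^2$. Therefore
$$\log\det\Big(I+\int\xi\xi^Td\nu'\Big)\le\sum_{j\le d}\log\Big(1+\frac{4h}{j^2}\Big)\le C\min\{h^{1/2},h^{1/4}d^{1/2}\}. \tag{13}$$

For $0<\alpha<1$, put $h(\alpha)=\int_0^\infty\nu(q_z>\alpha)\,dz$. This is finite because the support of $\nu$ is a finite subset of the range of $K$. The matrices
$$K_z=\int_0^z\!\!\int_{\{q_t>\alpha\}}\xi\xi^Td\nu\,dt$$
satisfy $K_z\preceq zK$. So, for almost every $z$,
$$\frac d{dz}\log\det(I+K_z)=\int_{\{q_z>\alpha\}}\langle\xi,(I+K_z)^{-1}\xi\rangle\,d\nu\ge\alpha\,\nu(q_z>\alpha).$$
Thus $\alpha h(\alpha)\le\log\det(I+K_\infty)$, and (13) gives
$$h(\alpha)\le C\min\{\alpha^{-2},\alpha^{-4/3}d^{2/3}\}.$$
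The left side of (12) equals $\int_0^12\alpha h(\alpha)\,d\alpha$. Splitting this integral at $1/d$ bounds it by $C\log(ed)$, as required.

Now suppose that the chain is reversible. Then $u$ is symmetric on $S\setminus\{1\}$. It is positive semidefinite because
$$\frac{E\,V(k)V(k')}{\pi(k)\pi(k')}=2\mu\,u(k,k')-\frac{\mu1_{\{k=k'\}}}{\pi(k)}.$$
Let $D_j=A_j\setminus A_{j+1}$, and let $\Sigma_j$ be the matrix $2^{-j}R\,(w_kw_{k'})^{1/2}u(k,k')$ on $D_j$. The Cauchy–Schwarz inequality gives $(u_x)_{D_j}(u_x)_{D_j}^T\preceq\Sigma_j$ for $x\in D_j$. This extends to all $x$ by conditioning on the first visit to $D_j$.

A second application of Cauchy–Schwarz shows that all our vectors satisfy
$$\xi\xi^T\preceq\Sigma:=\bigoplus_{j:\,D_j\subseteq D}8(j+1)^2\Sigma_j.$$
Hence $q_z(\xi)^2\le\langle(I+zK)^{-1}\xi,\Sigma(I+zK)^{-1}\xi\rangle$. Since $\int_0^\infty K(I+zK)^{-2}dz\preceq I$, the left side of (12) is at most $\operatorname{tr}\Sigma$. Finally $\operatorname{tr}\Sigma_j\le2\sum_{k\in D_j}w_k\kappa_k^2$, which gives (12) with $L=1$. ∎

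**Lemma 2.6.** *We have*
$$E[\Theta]_\Gamma^2\le CL\sum_{k\in A}w_k\kappa_k^2\operatorname{Log}^3(R/\kappa_k).$$

**Proof.** Start the chain at $1$ and let $\tau$ be its return time. For $D\subseteq A$ and $x,y\in\mathbb R^A$, put $g_z^D(x,y)=\langle x_D,(I+z\Gamma_D)^{-1}y_D\rangle$. Then
$$E[\Theta]_\Gamma^2=2\int_0^\infty E\iint_{0<t<t'<\tau}g_z^A(v_t,v_{t'})^2\,dt\,dt'\,dz. \tag{14}$$
We need three estimates.

First, let $D=A_i$, and cut $[0,\tau)$ into steps at the visits to $D$. By (11), the integral $\xi$ of $v_D\,dB$ over a step from $x$ to $y$ is $(u_y-\bar u_x)_D$. The expected counting measure $\nu$ of these vectors is as in Lemma 2.5, with $K=\Gamma_D$.

On one step, the integral of $(I+z\Gamma_D)^{-1/2}v_D\,dB$ is a bounded martingale. Its scalar quadratic variation $\zeta_t$ is the integral of $q_z(v_D)$, and we call the final value $\zeta$. We have
$$E\zeta^2=2E\int(\zeta-\zeta_t)\,d\zeta_t\le2E\big(q_z(\xi)\zeta\big),$$
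so $E\zeta^2\le4Eq_z(\xi)^2$. Also $g_z^D(x,y)^2\le q_z(x_D)q_z(y_D)$. Lemma 2.5 now gives
$$\int_0^\infty E\iint_{\text{same step}}g_z^D(v_t,v_{t'})^2\,dt\,dt'\,dz\le CL\sum_{k\in D}w_k\kappa_k^2\operatorname{Log}^2(R/\kappa_k). \tag{15}$$

Second, let $\Lambda(\cdot)=E\int_0^\tau1\{v_t\in\cdot\}\,dt$. An excursion reaches $k$ with probability $\mu/\kappa_k$. So the corresponding measure for the chain started at $k$ and stopped at $1$ is at most $(\kappa_k/\mu)\Lambda$. Apply the strong Markov property at the first visit to $A_i$ after $t$. For every $\varphi\ge0$ this gives
$$E\iint_{\substack{0<t<t'<\tau\\A_i\text{ visited in }(t,t']}}\varphi(v_t,v_{t'})\,dt\,dt'\le\frac{2^{-i}R}{\mu}\iint\varphi\,d\Lambda\,d\Lambda. \tag{16}$$

Third, let $\mathcal G_D$ be the finite rank operator on $L^2(\Lambda)$ with kernel $\langle x_D,y_D\rangle$. Since $\Gamma=\int xx^Td\Lambda$, the function $g_z^D$ is the kernel of $\mathcal G_D(I+z\mathcal G_D)^{-1}$. These operators increase with $D$, because $\mathcal G_D$ does. Now use the inequality $\operatorname{tr}(T-T')^2\le\operatorname{tr}T^2-\operatorname{tr}T'^2$ for $T\succeq T'\succeq0$, and the identity $\int_0^\infty\lambda^2(1+z\lambda)^{-2}dz=\lambda$. With (6), we obtain
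$$\int_0^\infty\!\!\iint(g_z^A-g_z^D)^2\,d\Lambda\,d\Lambda\,dz\le\operatorname{tr}\mathcal G_A-\operatorname{tr}\mathcal G_D\le2\mu\sum_{k\in A\setminus D}w_k\kappa_k. \tag{17}$$

Assign to each pair $t<t'$ in (14) the least $i$ such that $A_i$ is not visited in $(t,t']$. It exists because $A_i$ is eventually empty. For such a pair, use
$$(g_z^A)^2\le2(g_z^{A_i})^2+2(g_z^A-g_z^{A_i})^2.$$
The first term is controlled by (15), and each $k$ belongs to at most $C\operatorname{Log}(R/\kappa_k)$ of the sets $A_i$. The second term vanishes for $i=0$. For $i\ge1$ the set $A_{i-1}$ is visited in $(t,t']$, so (16) and (17) bound the total contribution of the second terms by
$$C\sum_{i\ge1}2^{-i}R\sum_{k\in A:\ \kappa_k>2^{-i}R}w_k\kappa_k\le C\sum_{k\in A}w_k\kappa_k^2.$$
This proves the lemma. ∎

We can now prove the upper bounds. Let $n$ be large, and take $L=1$ for a reversible chain and $L=\log n$ otherwise. Put
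$$\phi_k(b)=\min\{(b\kappa_k)^{1/2},L^{1/2}\kappa_k\}\operatorname{Log}^2\big(b/(L\kappa_k)\big).$$
We claim that, for integers $t\ge0$ and $1\le b\le n$,
$$d_1(M_{t+b}+W_{2b},\,M_t+W_{3b})\le C\sum_{k\ne1}F(k)\pi(k)\phi_k(b). \tag{18}$$

Use the embedding with $R=b/L$ and $w_k=F(k)\pi(k)/\gamma_k$, where $\gamma_k=\kappa_k\operatorname{Log}^2(R/\kappa_k)$. Put $\Omega=\sum_{k\in A}F(k)\pi(k)\gamma_k$. The scaled $A$-coordinates of $M_{t+b}-M_t$ equal $\int_{\sigma(t)}^{\sigma(t+b)}v\,dB$. The quadratic variation of this integral is $Q=\sum_{l(t)<i\le l(t+b)}\Theta_i$. Lemma 2.3(a), Wald's identity, (7) and Lemma 2.6 give
$$E\beta(Q,b\Gamma/\mu)^2\le\frac\mu bE[Q-b\Gamma/\mu]_\Gamma^2\le2E[\Theta-\Gamma]_\Gamma^2+\frac{2\mu}b\operatorname{Var}l(b)\,[\Gamma]_\Gamma^2\le CL\Omega.$$

Apply Lemma 2.4, with $b\Gamma/\mu$ in place of $\Gamma$, conditionally on the path up to $\sigma(t)$. That path determines $M_t$. Since
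$$\sum_{k\in A}F(k)\pi(k)|x(k)|\le\Omega^{1/2}\Big(\sum_{k\in A}w_kx(k)^2\Big)^{1/2},$$
we obtain a coupling of the $A$-coordinates of $M_{t+b}-M_t+W_{2b}$ and $W_{3b}$ with mean cost at most $CL^{1/2}\Omega$.

Extend each conditional coupling arbitrarily to the remaining coordinates. By Wald's identity and (6), a coordinate $k\notin A\cup\{1\}$ costs at most $CF(k)\pi(k)(b\kappa_k)^{1/2}$, and coordinate $1$ costs nothing. This estimate alone suffices when $A$ is empty. We have proved (18).

Put $r_0=n$, $b_i=\lfloor r_i/3\rfloor$ and $r_{i+1}=r_i-b_i$, stopping when $r_i\le2$. Then $r_i\le(4/5)^in$. Adding $W_{r_i-3b_i}$ to both vectors in (18) bounds the distance from $M_{n-r_i}+W_{r_i}$ to $M_{n-r_{i+1}}+W_{r_{i+1}}$. The first vector in this sequence is $W_n$, and the last is within distance $C$ of $M_n$. Moreover, $\phi_k$ is nondecreasing and
$$\sum_{i\ge0}\phi_k((4/5)^in)\le C\min\{(n\kappa_k)^{1/2},L^{1/2}\kappa_k\}\operatorname{Log}^3\big(n/(L\kappa_k)\big).$$
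By (5), $d_1(M_n,W_n)\le C+Cn^{1/2}\rho^*(n/L)$. Both upper bounds now follow from (8).

Finally, assume (3). The states with $2^{-i-1}x<m_{1,k}\le2^{-i}x$ contribute at most
$$C(i+1)^32^{-i/2}\rho(2^{-i}x)\le C(i+1)^32^{-i(1/2-a)}\rho(x)$$
to $\rho^*(x)$, and those with $m_{1,k}>x$ contribute at most $\rho(x)$. Hence $\rho^*(x)\le C\rho(x)$ for $x\ge1$. ∎

## 3 Comparison with independent observations

In this section $F\equiv1$ and $s>2$. We consider chains with
$$\pi(k)\asymp k^{-s},\qquad m_{1,k}\asymp k^s. \tag{19}$$
They include independent sampling from such a $\pi$, and the renewal chain of [16, Example 2.9]. For all of them $\rho(x)\asymp x^{1/s-1/2}$, so Theorem 2.1 gives
$$cn^{-(1/2-1/s)}\le\Delta_n\le C\Big(\frac{\log n}n\Big)^{1/2-1/s}. \tag{20}$$
Every reversible chain satisfying (19), and in particular the independent sequence, has the order on the left. We show that the order on the right also occurs.

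**Example 3.1.** Let $I_J=\{2^J,\dots,2^{J+1}-1\}$ for $J\ge1$. At state $1$, choose $I_J$ with probability $p_J=2^{-sJ}$, and remain at $1$ if no interval is chosen. If $I_J$ is chosen, mark each of its dyadic subintervals of depths $1,\dots,J$ independently with probability $\varepsilon=1/(2J)$. Visit in increasing order the points that lie in no marked interval, and then return to $1$. Successive excursions are independent.

This is a Markov chain. Indeed, given a visit to $k$, all intervals containing $k$ are unmarked. The earlier part of the excursion depends only on intervals to the left of $k$, and the later part only on intervals to its right.

The chain is irreducible, and it is positive recurrent because $\mu\le1+\sum_J2^Jp_J<\infty$. For $k\in I_J$ we have $\mu\pi(k)=p_J(1-\varepsilon)^J$, where $(1-\varepsilon)^J\ge1/2$. Since $V(k)\le1$, we have $\kappa_k=1/\pi(k)$. So (19) holds by (5).

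**Theorem 3.2.** *For the stationary chain of Example 3.1 and $F\equiv1$,*
$$\Delta_n\asymp\Big(\frac{\log n}n\Big)^{1/2-1/s}.$$

**Proof.** By (20), only the lower bound is needed. We will find an interval $I_J$ on which, at each of $J$ scales, the Haar coefficients of the occupation counts are usually much smaller than their Gaussian counterparts.

For a dyadic interval $I\subseteq I_J$ with halves $I^-$ and $I^+$, put
$$\hat x(I)=\frac1{|I|}\Big(\sum_{k\in I^-}x(k)-\sum_{k\in I^+}x(k)\Big).$$
Condition on an excursion choosing $I_J$, and reveal its marks one at a time in order of depth. Let $I'$ have depth $e$, and let $\chi$ be the indicator that it is marked. Revealing $\chi$ changes the conditional mean of $V$ by
$$(\varepsilon-\chi)(1-\varepsilon)^{J-e}\,1\{\text{no ancestor of }I'\text{ is marked}\}\,1_{I'}.$$

This writes $\hat V(I)$ as a sum of martingale differences, one for each $I'\subsetneq I$. There are $2^j$ such intervals $j$ levels below $I$, and each gives a difference of absolute value at most $2^{-j}|\varepsilon-\chi|$. Each of the two halves of $I$ gives a difference with variance at least $\frac14\varepsilon(1-\varepsilon)^{2J}\ge\varepsilon/16$.

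The von Bahr–Esseen inequality [2] states that $E|\sum\xi_i|^{3/2}\le2\sum E|\xi_i|^{3/2}$ for martingale differences. Removing the conditioning, we find
$$E\hat V(I)=0,\qquad E\hat V(I)^2\ge\frac{p_J\varepsilon}8,\qquad E|\hat V(I)|^{3/2}\le4p_J\varepsilon\sum_{j\ge1}2^{-j/2}. \tag{21}$$

Put $\eta=np_J\varepsilon/\mu$, $x(k)=\pi(k)M_n(k)$ and $y(k)=\pi(k)W_n(k)$. Since $\pi$ is constant on $I_J$, we have $\hat x(I)=\sum_{i\le l(n)}\hat V_i(I)$. By (21) and a second use of the same inequality, $E|\hat x(I)|^{3/2}\le C\eta$. On the other hand, $\hat y(I)$ is normal with variance at least $\eta/8$. With $\alpha=\eta^{1/2}/20$, it follows that
$$P(|\hat x(I)|>\alpha)\le C\eta^{1/4},\qquad P(|\hat y(I)|\le2\alpha)\le1/4.$$

Fix $\eta_0>0$ with $C\eta_0^{1/4}\le1/4$, and let $J$ be the least integer for which $\eta\le\eta_0$. For large $n$,
$$\eta\asymp1,\qquad J\asymp\log n,\qquad2^J\asymp(n/\log n)^{1/s}.$$

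Take any coupling of $M_n$ and $W_n$, and let $Z=x-y$. Then $P(|\hat Z(I)|\ge\alpha)\ge1/2$ for every $I$. Each $k\in I_J$ lies in exactly $J$ dyadic intervals of length at least two. With probability at least $1/3$, at least $J/4$ of them satisfy $|\hat Z(I)|\ge\alpha$. On that event the dyadic square function satisfies
$$\mathcal SZ(k):=\Big(\sum_{I\ni k}\hat Z(I)^2\Big)^{1/2}\ge\frac{\alpha J^{1/2}}2.$$

Burkholder's weak type inequality [7], applied to the dyadic martingale of a function $Z$ on $I_J$, states that
$$t\,\#\{k:\mathcal SZ(k)\ge t\}\le3\sum_{k\in I_J}|Z(k)|\qquad(t>0).$$
Taking $t=\alpha J^{1/2}/2$ and then expectations, we obtain
$$E\|M_n-W_n\|\ge\frac{\alpha J^{1/2}2^J}{18}\ge cn^{1/s}(\log n)^{1/2-1/s}.$$
The coupling was arbitrary, so (8) completes the proof. ∎
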